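\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\DM}{\Delta_{\max}}
\newcommand{\is}{{i^\star}}
\newcommand{\FT}{\mathrm{FTPL}}
\newcommand{\WF}{\text{W-FTPL}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Regret Bounds for Online Edge Service Hosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prakash, Karamchandani and Moharir determined the regret of three policies for hosting a service on rented edge resources. Retro Renting has linear regret. Follow the Perturbed Leader (FTPL) and its waiting variant W-FTPL have the optimal order $\sqrt T$ against an adversary and bounded regret under i.i.d.\ arrivals. In the latter case the long-run regret of W-FTPL is polylogarithmic in the fetch cost. We give a short, self-contained proof of all parts of their two regret theorems. The adversarial upper bounds come from one Gaussian change of measure, and the stochastic ones from one Chernoff bound and Wald's identity. Some of the original inequalities are false as printed. We prove corrected versions, derive the printed constants under explicit conditions, and give counterexamples showing that corrections are needed.
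\end{abstract}
\end{frontmatter}

\section{Introduction}

An online service can cut its latency by renting a server near its users and keeping some or all of its code and data there. Rent is due for as long as the data stay, and a fetch cost is due each time they are downloaded. Deciding how much to keep, without knowing future demand, is the \emph{service hosting problem}.

Prakash, Karamchandani and Moharir \cite{PKM} compared three policies with the best static decision: Retro Renting (RR), Follow the Perturbed Leader (FTPL), and Wait then FTPL (W-FTPL). Their main results are a regret theorem for adversarial arrivals and another for i.i.d.\ arrivals \cite[Theorems 1 and 2]{PKM}. The proofs use thirteen lemmas, together with imported estimates on the Hessian of a Gaussian smoothing and on the binomial distribution. We prove both theorems with three short lemmas. The competitive ratios studied in \cite{PKM} are outside our scope.

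\subsection{Our Contributions}

The proof is shorter for four reasons.
\begin{enumerate}[(1)]
\item \emph{One count controls the adversarial regret.} We charge both the learning error and the fetch cost to the number of leader changes, and bound that number by shifting the Gaussian density. This replaces the Taylor expansion, the Hessian estimates and the separate pairwise analysis of fetches.
\item \emph{One tail bound controls the stochastic regret.} It concerns the gap of the level that FTPL chooses. There is no division of time into phases and no appeal to the adversarial theorem.
\item \emph{The waiting time needs no concentration argument.} It has a deterministic lower bound, and Wald's identity bounds its mean. This replaces four lemmas and their case distinctions.
\item \emph{The trajectory of RR is never computed.} One lower bound holds for every deterministic policy. The other uses only that RR eventually leaves a level that keeps losing.
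\end{enumerate}
Section~\ref{sec:compare} compares our statements with those of \cite{PKM}, including the places where the latter need correction.

\subsection{Related work}

RR was introduced in \cite{RR} and extended to partial hosting in \cite{partial}. The analysis of FTPL in \cite{PKM}, like that of Mukhopadhyay and Sinha \cite{MS} for caching, uses the smoothed potential method of \cite{ALST,CH}. Hessian estimates also underlie the recent general bound of Negrea, Terenin and Farina \cite{NTF}.

We return to the be-the-leader argument of Kalai and Vempala \cite{KV}, in the form for varying learning rates due to Hutter and Poland \cite{HP}. Shifting the noise density is also an idea of \cite{KV}, where the noise is exponential or uniform. Devroye, Lugosi and Neu \cite{DLN} bound regret through leader changes, and leader changes through the margin of the leader. Buzaglo and Hazan \cite{BH} use margins to analyze Gaussian FTPL in classification. Our Lemma~\ref{lem:shift} is a close relative of the estimates in \cite{ALST,CH} and of Gaussian anti-concentration inequalities \cite{CCK}. We claim no priority for that inequality, and we prove it in full.

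For i.i.d.\ losses, Mourtada and Ga\"iffas \cite{MG} obtained regret of order $(\log K)/\Delta$ for Hedge with $K$ experts and gap $\Delta$. Their proof has two phases, as does the one in \cite{PKM}. Faizal et al.\ \cite{FSKM} studied W-FTPL for caching with a wait of fixed length. Our deterministic bound on the wait lets us estimate later fetches as one would for a fixed wait. The two adversaries in our lower bounds are of standard type \cite{CBL}, and the random one is taken from \cite{PKM}.

\section{System Setup}

\emph{Levels and arrivals}: There are $K\ge2$ hosting levels. Level $i$ keeps a fraction $\alpha_i$ of the service at the edge, where $0=\alpha_1<\dots<\alpha_K=1$. In slot $t$ a policy picks a level $J_t$, using past arrivals and private randomness. Then $r_t\in[0,\kappa]$ requests arrive. Put $\rho_t=\alpha_{J_t}$, $\rho_0=0$ and $R_t=r_1+\dots+r_t$.

\emph{Costs}: At level $i$ the rent is $c\alpha_i$ and each request costs $g_i$, where $1=g_1\ge\dots\ge g_K=0$. As in \cite{PKM}, we assume $0\le c\le\kappa$ and $\alpha_i+g_i\le1$. Hence
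\[
\theta_{t,i}=c\alpha_i+g_ir_t\in[0,\kappa].
\]
With fetch cost $M>1$, slot $t$ costs $\theta_{t,J_t}+M(\rho_t-\rho_{t-1})^+$. Let $\mathcal C^{\mathcal P}(T,r)$ be the total cost of policy $\mathcal P$ over $T$ slots, and let $\Theta_t=\sum_{u<t}\theta_u\in\mathbb R^K$.

\emph{Performance metrics}: The adversarial regret is
\[
\Reg_A^{\mathcal P}(T)=\sup_r\Big(\E\,\mathcal C^{\mathcal P}(T,r)-\min_i\{\Theta_{T+1,i}+M\alpha_i\}\Big),
\]
where the supremum is over all arrival sequences fixed in advance. For i.i.d.\ arrivals with mean $\mu$, put $\mu_i=c\alpha_i+g_i\mu$. The stochastic regret is
\[
\Reg_S^{\mathcal P}(T)=\E\,\mathcal C^{\mathcal P}(T,r)-\min_i\{\mu_iT+M\alpha_i\}.
\]

\emph{Notations}: Let $\is$ minimize $\mu_i$, and put $\Delta_i=\mu_i-\mu_\is$, $\Dm=\min_{i\ne\is}\Delta_i$ and $\DM=\max_i\Delta_i\le\kappa$. For $x\in\mathbb R^K$ we use the seminorm $\|x\|=\max_ix_i-\min_ix_i$, so that $\|\theta_t\|\le\kappa$. Finally, let
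\[
\nu=\min_{i\ge2}\frac{c\alpha_i}{1-g_i}\in[0,\kappa]
\]
be the arrival rate at which hosting starts to pay, and let $\ell$ attain this minimum.

\section{Policies}

\emph{FTPL}: Draw $\gamma\sim\mathcal N(0,\mathrm{Id}_K)$ once. In slot $t$, host the \emph{leader}
\[
I_t=\argmin_i\,(\Theta_{t,i}+\eta_t\gamma_i).
\]
The learning rates $\eta_t$ are given in the theorems. Ties may be broken arbitrarily.

\emph{W-FTPL}: Fix $\beta>1$ and $\delta>0$, and put
\[
L=(\log M)^{1+\delta},\qquad T_s=\min\big\{t\ge1:\|\Theta_{t+1}\|>\kappa\sqrt{\beta Lt}\big\},
\]
with $T_s=\infty$ if there is no such $t$. Host nothing in slots $t\le T_s$, and host $I_t$ afterwards.

\emph{RR} \cite[Algorithm 3]{PKM}: This deterministic policy starts at level $1$. After each slot it reviews the period spent at its current level $i$. For each $j$, it finds the cheapest way to have changed from $i$ to $j$ once within that period, charging $M|\alpha_i-\alpha_j|$ for the change. It then hosts the level with the least such cost. Apart from determinism, we use only the following immediate consequence.
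\begin{quote}
$(\ast)$ If RR holds level $i$ in slots $u,\dots,u+n$, and $\sum_{t=u+1}^{u+n}(\theta_{t,i}-\theta_{t,j})>M$ for some $j$, then it does not hold level $i$ in slot $u+n+1$.
\end{quote}

\section{Main Results and Discussion}

\subsection{Regret Analysis}

The parts of both theorems are labelled as in \cite{PKM}.

\begin{theorem}[Adversarial Arrivals]\label{thm:adv}
Let $\eta_t=\alpha\sqrt t$ with $\alpha>0$, and put
\[
U(T)=\sqrt{2T\log K}\,\Big(\alpha+\frac{3\kappa^2}{\alpha}+\frac{3\kappa M}{2\alpha}\Big)+M.
\]
\begin{enumerate}[(a)]
\item If $0<\nu<\kappa$, then $\Reg_A^{\mathcal P}(T)=\Omega(\sqrt T)$ for every online policy $\mathcal P$.
\item If $0<\nu<\kappa$, then $\Reg_A^{\mathcal P}(T)=\Omega(T)$ for every deterministic online policy $\mathcal P$, and in particular for RR.
\item $\Reg_A^{\FT}(T)\le U(T)$.
\item $\Reg_A^{\FT}(T)\ge \frac MK\sum_i\alpha_i\ge M\alpha_2/K$.
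\item $\Reg_A^{\WF}(T)\le\kappa\sqrt{\beta LT}+\kappa+U(T)$.
\end{enumerate}
\end{theorem}

Thus randomization is necessary for sublinear regret, and both randomized policies attain the best possible order in $T$.

\begin{theorem}[Stochastic Arrivals]\label{thm:sto}
Let the arrivals be i.i.d.\ with $\Dm>0$, and let $\eta_t=\alpha\sqrt{t-1}$ with $\alpha>0$. Put $v=4\alpha^2+\kappa^2/2$ and $\lambda=1+\log(K-1)$.
\begin{enumerate}[(a)]
\item If $\Prob(\theta_{1,j}<\theta_{1,\is})>0$ for some $j$, then $\Reg_S^{\mathrm{RR}}(T)=\Omega(T)$.
\item $\displaystyle \Reg_S^{\FT}(T)\le\kappa+\frac{2v\lambda}{\Dm}+M\Big(1+\frac{v\lambda}{\Dm^2}\Big)$.
\item $\displaystyle \Reg_S^{\WF}(T)\le\frac{\beta\kappa^2L\,\Delta_1}{\DM^2}+2\kappa+\varepsilon(M)+(M\alpha_\is-T\Dm)^+$, where
\[
\varepsilon(M)=(M+\kappa)(K-1)\Big(1+\frac v{\Dm^2}\Big)e^{-\beta L\Dm^2/v}.
\]
\end{enumerate}
\end{theorem}

Since $\delta>0$, we have $\varepsilon(M)\to0$ as $M\to\infty$. The last term in (c) vanishes for $T\ge M\alpha_\is/\Dm$. From then on, waiting reduces the dependence on $M$ from linear to $(\log M)^{1+\delta}$.

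\subsection{Comparison with the Original Statements}\label{sec:compare}

The upper bounds of \cite{PKM} can be written in terms of
\begin{align*}
B&=\sqrt{2T\log K}\Big(\alpha+\frac{4\kappa^2}\alpha\Big)+\frac{K^2M(c+2\kappa)}{2\alpha\sqrt\pi}\sqrt{T+1},\\
A&=\Big(\sqrt{2\log K}+\frac{2\sqrt{2h_1}\log K}{\Dm}\Big)\Big(\alpha+\frac{4\kappa^2}\alpha\Big)+\frac{16\alpha^2+4\kappa^2}{\Dm},\\
F&=\frac{16\alpha^2+3\kappa^2}{\Dm^2},\qquad Q=\frac4{\Dm^2}+\frac F{\DM^2},
\end{align*}
where $h_1=4\max\{8\alpha^2,\kappa^2\}$. The printed bounds are $B$ in Theorem 1(c), $\sqrt{\beta LT}+B$ in 1(e), and $A+FM$ in 2(b). In 2(c) the printed bound, for large $M$, is
\[
1+\beta\kappa^2LQ+A+(16\alpha^2+4\kappa^2)/\Dm^2.
\]

\begin{corollary}\label{cor}
In the settings of Theorems \ref{thm:adv} and \ref{thm:sto}:
\begin{enumerate}[(i)]
\item If $T\ge5\alpha^2/\kappa^2$, then $\Reg_A^{\FT}(T)\le B$ and $\Reg_A^{\WF}(T)\le\kappa\sqrt{\beta LT}+B$. After adding $M+\kappa$, both bounds hold for all $T$.
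\item $\Reg_S^{\FT}(T)\le A+\max\{1,\lambda/4\}\,FM$. The maximum equals $1$ for $K\le21$.
\item If $M$ is large and $T\ge M\alpha_\is/\Dm$, then
\[
\Reg_S^{\WF}(T)\le1+\beta\kappa^2L\,\Delta_1/\DM^2+A.
\]
This implies the printed bound whenever $\Delta_1/\DM^2\le Q$, for instance if $\Dm\le7$.
\end{enumerate}
\end{corollary}

Each departure from the printed statements repairs an error, as the Appendix shows by counterexamples. We do not claim that the thresholds $5$ and $21$ are optimal.
\begin{itemize}
\item[-] In (i), the horizon condition pays for the first fetch, which the upper bounds of \cite{PKM} omit. The factor $\kappa$ appears in their proof of 1(e) but not in its statement.
\item[-] In (ii), the coefficient of $M$ must grow with $K$. The calculation in \cite{PKM} ends with a factor $K^2$ that the statement drops. We obtain a logarithmic factor.
\item[-] In (iii), the regret can be linear in $M$ on shorter horizons. The coefficient $\Delta_1/\DM^2$ is attained by constant arrivals, so the printed bound fails whenever $Q$ is smaller.
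\end{itemize}

\begin{remark}
The hypotheses of our lower bounds are implicit in \cite{PKM}. The proofs there need $0<\nu<\kappa$. The proof of 2(a) also needs both $0$ and $\kappa$ to have positive probability. Together these imply the hypothesis of our 2(a): take $j=1$ if $\is\ne1$, and $j=\ell$ otherwise. Some such conditions are necessary. If $\nu=0$ or $\nu=\kappa$, a static policy has bounded regret. Under constant arrivals with $\is=1$, RR has zero regret.
\end{remark}

\begin{remark}\label{rem:zero}
Assumption 4 of \cite{PKM} restricts the adversary to $R_T\ge1$. This changes $\Reg_A$ by at most $1$, because raising $r_T$ to $1$ alters no decision and adds between $0$ and $1$ to the cost of any policy. Only Theorem \ref{thm:adv}(d) is affected: under the restriction, subtract $1$ from its bound. The Appendix shows that some loss is unavoidable.
\end{remark}

\section{Proof of theorems}

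Put $m=\sqrt{2\log K}$. Jensen's inequality gives $e^{m\,\E\max_i\gamma_i}\le Ke^{m^2/2}=e^{m^2}$. By symmetry,
\begin{equation}\label{eq:min}
\E\min_i\gamma_i\ge-m.
\end{equation}
We also use the central limit theorem and two other textbook facts. \emph{Hoeffding's lemma} \cite{Hoeffding} states that a centered variable $X$ with values in an interval of length $\kappa$ satisfies $\E e^{zX}\le e^{z^2\kappa^2/8}$ for all real $z$. \emph{Wald's identity} states that $\E\sum_{t\le\tau}X_t=\E X_1\cdot\E\tau$ for integrable i.i.d.\ $X_t$ and a bounded stopping time $\tau$.

\subsection{Proof of Theorem \ref{thm:adv}(a) and (b)}

Comparing the static levels $1$ and $\ell$ gives
\begin{equation}\label{eq:opt}
\min_i\{\Theta_{T+1,i}+M\alpha_i\}\le R_T-(1-g_\ell)(R_T-\nu T)^++M.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:adv}(a)]
Draw the $r_t\in\{0,\kappa\}$ independently with mean $\nu$. Every level has mean cost $c\alpha_i+g_i\nu\ge\nu$ per slot, so every online policy pays at least $\nu T=\E R_T$ on average. By \eqref{eq:opt}, its regret is at least $(1-g_\ell)\,\E(R_T-\nu T)^+-M$. This is $\Omega(\sqrt T)$ by the central limit theorem.
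\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adv}(b)]
Send $\kappa$ requests when $\rho_t=0$, and none otherwise. The policy is deterministic, so this sequence can be fixed in advance. If $\rho_t>0$ in exactly $n$ slots, then $R_T=\kappa(T-n)$ and the policy pays at least $R_T+c\alpha_2n$. By \eqref{eq:opt}, its regret is at least
\[
c\alpha_2n+(1-g_\ell)\big((\kappa-\nu)T-\kappa n\big)^+-M.
\]
The first term is $\Omega(T)$ if $\kappa n\ge(\kappa-\nu)T/2$, and the second is $\Omega(T)$ otherwise.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adv}(c) and (d)}

For $x\in\mathbb R^K$, let $I(x)=\argmin_i(x_i+\gamma_i)$, which is almost surely unique.

\begin{lemma}\label{lem:shift}
For all $x,y\in\mathbb R^K$, we have $\Prob(I(x)\ne I(y))\le m\|x-y\|$.
\end{lemma}

\begin{proof}
Let $h=\|x-y\|$, and let $e_i$ be the $i$th unit vector. If $I(x+he_i)=i$, then $i$ leads at $x$ by a margin greater than $h$, so $I(x)=I(y)=i$. Shifting $\gamma$ by $he_i$ multiplies its density by $e^{h\gamma_i-h^2/2}$. Therefore
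\[
\Prob(I(x)=I(y))\ge\sum_i\Prob(I(x+he_i)=i)=\E\,e^{h\gamma_{I(x)}-h^2/2}\ge1-mh-\frac{h^2}2,
\]
by $e^z\ge1+z$ and \eqref{eq:min}. Apply this to each of $n$ equal pieces of the segment from $x$ to $y$. A union bound gives $\Prob(I(x)\ne I(y))\le mh+h^2/(2n)$. Let $n\to\infty$.
\end{proof}

The next lemma treats FTPL and W-FTPL together.

\begin{lemma}\label{lem:delay}
Fix the arrivals and an integer $0\le s\le T$. The policy that hosts nothing in slots $t\le s$, and hosts $I_t$ afterwards, has expected cost at most $\min_i\Theta_{T+1,i}+\|\Theta_{s+1}\|+U(T)$.
\end{lemma}

\begin{proof}
For the analysis, set $\eta_{T+1}=\eta_T$, and let $N$ count the $t\le T$ with $I_{t+1}\ne I_t$. We have $I_t=I(\Theta_t/\eta_t)$ and $\|\Theta_t\|\le\kappa t$. For $t<T$,
\[
\Big\|\frac{\Theta_{t+1}}{\eta_{t+1}}-\frac{\Theta_t}{\eta_t}\Big\|
\le\frac\kappa\alpha\Big[\frac1{\sqrt{t+1}}+t\Big(\frac1{\sqrt t}-\frac1{\sqrt{t+1}}\Big)\Big]
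\le\frac{3\kappa}\alpha\big(\sqrt{t+1}-\sqrt t\,\big).
\]
For $t=T$ the left side is at most $\kappa/\alpha$. Summing, Lemma \ref{lem:shift} gives
\begin{equation}\label{eq:N}
\E N\le3m\kappa\sqrt T/\alpha.
\end{equation}

Let $\Phi_t=\min_i(\Theta_{t,i}+\eta_t\gamma_i)$. By \eqref{eq:min}, $\E\Phi_t$ lies between $\min_i\Theta_{t,i}-m\eta_t$ and $\min_i\Theta_{t,i}$. Using $I_{t+1}$ as a candidate in the minimum defining $\Phi_t$ gives
\[
\theta_{t,I_{t+1}}\le\Phi_{t+1}-\Phi_t-(\eta_{t+1}-\eta_t)\gamma_{I_{t+1}}.
\]
Sum over $s<t\le T$ and use \eqref{eq:min} again:
\[
\E\sum_{t=s+1}^T\theta_{t,I_{t+1}}\le\min_i\Theta_{T+1,i}-\min_i\Theta_{s+1,i}+m\eta_T.
\]
Playing $I_t$ instead of $I_{t+1}$ adds at most $\kappa N$. The first $s$ slots cost $\Theta_{s+1,1}\le\min_i\Theta_{s+1,i}+\|\Theta_{s+1}\|$. Finally, the total variation of $\rho$ is at most $1+N$, and its total rise exceeds its total fall by $\rho_T\le1$. So fetches cost at most $M(1+N/2)$. Adding these terms and applying \eqref{eq:N} proves the lemma.
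\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adv}(c)]
Take $s=0$ in Lemma \ref{lem:delay}. The static optimum costs at least $\min_i\Theta_{T+1,i}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adv}(d)]
Send no requests, so that the static optimum costs nothing. The first leader is uniform on the $K$ levels, and fetching it costs $\frac MK\sum_i\alpha_i$ on average.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adv}(e)}

Let $\tau=\min\{T_s,T\}$. The wait had not ended at time $\tau-1$, so $\|\Theta_\tau\|\le\kappa\sqrt{\beta L(\tau-1)}$. This also holds for $\tau=1$, since $\Theta_1=0$. Hence
\begin{equation}\label{eq:stop}
\|\Theta_{\tau+1}\|\le\kappa\sqrt{\beta L\tau}+\kappa.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:adv}(e)]
The time $\tau$ depends only on the arrivals. Take $s=\tau$ in Lemma \ref{lem:delay} and use \eqref{eq:stop}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sto}(a)}

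For any online policy, $J_t$ is independent of $r_t$. Therefore
\begin{equation}\label{eq:dec}
\Reg_S(T)=\E\sum_{t=1}^T\Delta_{J_t}+M\,\E\sum_{t=1}^T(\rho_t-\rho_{t-1})^+-b,
\end{equation}
where $b=\min_i\{T\Delta_i+M\alpha_i\}$ satisfies $\min\{T\Dm,M\alpha_\is\}\le b\le M\alpha_\is$.

\begin{proof}[Proof of Theorem \ref{thm:sto}(a)]
Choose $a>0$ with $p=\Prob(\theta_{1,\is}-\theta_{1,j}\ge a)>0$, and an integer $n>M/a$. Cut time into blocks of $n+2$ slots. With probability $p^n$, each of the $n$ middle slots of a given block has $\theta_{t,\is}-\theta_{t,j}\ge a$. In that case $(\ast)$ prevents RR from holding $\is$ throughout the block. So \eqref{eq:dec} gives $\Reg_S^{\mathrm{RR}}(T)\ge\Dm p^n\lfloor T/(n+2)\rfloor-M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sto}(b)}

Fetches can be charged to slots spent at a wrong level. Summing the inequality $(\rho_t-\rho_{t-1})^+\le(\rho_t-\alpha_\is)^++(\alpha_\is-\rho_{t-1})^+$ gives, for any $s\le T$,
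\begin{equation}\label{eq:fetch}
\sum_{t=s+1}^T(\rho_t-\rho_{t-1})^+\le(\alpha_\is-\rho_s)^++\#\{s<t\le T:J_t\ne\is\}.
\end{equation}

\begin{lemma}\label{lem:tail}
For $t\ge1$ and $x>0$, we have $\Prob\big(\sqrt t\,\Delta_{I_{t+1}}\ge x\big)\le(K-1)e^{-x^2/v}$.
\end{lemma}

\begin{proof}
If $I_{t+1}=i$, then comparing the perturbed costs of $i$ and $\is$ gives
\[
\sqrt t\,\Delta_i\le\xi_i:=(g_\is-g_i)\frac{R_t-\mu t}{\sqrt t}+\alpha(\gamma_\is-\gamma_i).
\]
By independence and Hoeffding's lemma, $\E e^{z\xi_i}\le e^{z^2(\kappa^2/8+\alpha^2)}=e^{z^2v/4}$. Markov's inequality with $z=2x/v$ gives $\Prob(\xi_i\ge x)\le e^{-x^2/v}$. Sum over $i\ne\is$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sto}(b)]
Let $W\ge0$ be a random variable with $\Prob(W\ge x)=\min\{1,(K-1)e^{-x^2/v}\}$ for $x\ge0$. Integrating the tail gives $\E W^2=v\lambda$. By Lemma \ref{lem:tail}, $W$ stochastically dominates $\sqrt t\,\Delta_{I_{t+1}}$, which is either zero or at least $\sqrt t\,\Dm$. Hence
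\begin{align*}
\sum_{t\ge1}\Prob(I_{t+1}\ne\is)&\le\E\sum_{1\le t\le W^2/\Dm^2}1\le\frac{v\lambda}{\Dm^2},\\
\sum_{t\ge1}\E\Delta_{I_{t+1}}&\le\E\sum_{1\le t\le W^2/\Dm^2}\frac W{\sqrt t}\le\frac{2v\lambda}{\Dm}.
\end{align*}
Insert these into \eqref{eq:dec}, using \eqref{eq:fetch} with $s=1$. For the first slot, use $\Delta_{I_1}\le\kappa$ and $\rho_1+(\alpha_\is-\rho_1)^+\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sto}(c)}

\begin{proof}[Proof of Theorem \ref{thm:sto}(c)]
The wait is never short. Indeed, $\|\Theta_{t+1}\|\le\kappa t$ forces $T_s>\beta L$. So the number of slots spent at a wrong level after the wait is at most $Z=\#\{t>\beta L:I_{t+1}\ne\is\}$. By Lemma \ref{lem:tail},
\[
\E Z\le(K-1)\sum_{t>\beta L}e^{-t\Dm^2/v}\le(K-1)\Big(1+\frac v{\Dm^2}\Big)e^{-\beta L\Dm^2/v}.
\]

The wait is not long on average. Let $\tau=\min\{T_s,T\}$, and choose $j$ with $\Delta_j=\DM$. Wald's identity, \eqref{eq:stop} and Jensen's inequality give
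\[
\DM\,\E\tau=\E[\Theta_{\tau+1,j}-\Theta_{\tau+1,\is}]\le\kappa\sqrt{\beta L\,\E\tau}+\kappa
\le\frac{\DM\,\E\tau}2+\frac{\beta\kappa^2L}{2\DM}+\kappa.
\]
Thus $\E\tau\le\beta\kappa^2L/\DM^2+2\kappa/\DM$.

Finally, \eqref{eq:dec} and \eqref{eq:fetch} with $s=\tau$ give
\[
\Reg_S^{\WF}(T)\le\Delta_1\E\tau+(\kappa+M)\,\E Z+M\alpha_\is-b,
\]
and $M\alpha_\is-b\le(M\alpha_\is-T\Dm)^+$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) For $K\ge2$ we have $\frac32m+1/\sqrt5\le K^2/\sqrt\pi$. At $K=2$ the two sides are $2.21\ldots$ and $2.25\ldots$, and the right side grows faster. It follows that
\[
B\ge U(T)-M+\frac{\kappa\sqrt T}{\alpha}\Big(m\kappa+\frac M{\sqrt5}\Big).
\]
So $U(T)\le B+M$ always, and $U(T)+\kappa\le B$ when $\kappa\sqrt T/\alpha\ge\sqrt5$.

(ii) Since $\sqrt{2h_1}\ge8\alpha$ and $\Dm\le\kappa$,
\[
A\ge\frac{(16\alpha^2+4\kappa^2)(1+\log K)}{\Dm}\ge\kappa+\frac{2v\lambda}{\Dm}.
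\]
Also $F=(\kappa^2+4v)/\Dm^2\ge1+4v/\Dm^2$, and $\lambda\le4$ for $K\le21$.

(iii) For large $M$ we have $\varepsilon(M)\le1$. Moreover $2\kappa\le A$, $Q\ge7/\Dm^2$ and $\Delta_1/\DM^2\le1/\Dm$.
\end{proof}

\section{Appendix}

The following examples justify the corrections in Section \ref{sec:compare}. The proofs above do not depend on them. ``Printed'' refers to the statements in \cite{PKM}.

\emph{The first fetch.} Fix $T$, put $\alpha=\sqrt M$, and let $M\to\infty$. Then $B=O(\sqrt M)$, while FTPL pays at least $M/K$ on average for its first fetch. So the printed 1(c) fails without a condition relating $T$ and $\alpha$.

For Remark \ref{rem:zero}, take $K=2$, $T=\kappa=1$ and $c<1$. The only sequence with $R_T\ge1$ gives FTPL regret $(M+c-1)/2$. This is below the value $M/2$ in the printed 1(d).

\emph{Constant arrivals.} If $r_t\equiv\mu$, then $\|\Theta_{t+1}\|=t\DM$, so $T_s=\lfloor\beta\kappa^2L/\DM^2\rfloor+1$. Almost surely W-FTPL eventually hosts $\is$, and so pays at least $M\alpha_\is$ for fetches. By \eqref{eq:dec} and Fatou's lemma,
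\[
\liminf_{T\to\infty}\Reg_S^{\WF}(T)\ge\Delta_1T_s\ge\beta\kappa^2L\,\Delta_1/\DM^2.
\]
Hence the printed 2(c) fails for large $M$ whenever $Q<\Delta_1/\DM^2$.

Now take $K=2$, $c=\kappa/2$ and $r_t\equiv\kappa$, so that $T_s=\lfloor4\beta L\rfloor+1$.
\begin{itemize}
\item[-] For $\alpha=\kappa>160$, we have $Q=320/\kappa^2<2/\kappa=\Delta_1/\DM^2$. So the failure just described does occur.
\item[-] At $T=T_s$ the regret is at least $\kappa T/2-M$. As $\beta\to\infty$, this is asymptotic to $\kappa\sqrt{\beta LT}$, while $B=O(\sqrt\beta)$. So 1(e) needs the factor $\kappa$ when $\kappa>1$.
\item[-] At $T=T_s+1$, W-FTPL fetches the whole service with probability at least $1/2$. Its regret is then at least $M/2-\kappa T=M/2-O(L)$. As $M\to\infty$, this contradicts the printed 2(c). With $\alpha=\sqrt M$ it also contradicts the printed 1(e). So both need a condition on the horizon.
\end{itemize}

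\emph{Many levels.} Let $\kappa=1$ and $c=1/2$, and let the $r_t$ be fair coin flips. Take $n$ levels in $[0,1/8]$ and $n$ levels in $[7/8,1]$, all with $g_i=1-\alpha_i$. Add the level $1/2$ with service cost $1/4$ per request. The added level is optimal, and $\Dm=1/8$ for every $n$. For the other levels, $\Theta_{t+1,i}=R_t-\alpha_iS_t$, where $S_t=R_t-t/2$.

Fix $T$ and let $n\to\infty$. The minimum of $n$ independent standard normals is $-\sqrt{2\log n}+o(1)$ in probability. So, with probability tending to one, the following holds for all $t<T$: the leader $I_{t+1}$ is in the upper group if $S_t>0$, and in the lower group if $S_t<0$. Each passage of $S_t$ from negative to positive values then costs at least $3M/4$ in fetches. By recurrence of the simple random walk, the expected number of such passages tends to infinity with $T$.

Choosing $T$, then $n$, then $M$ large therefore makes $\Reg_S^{\FT}(T)/M$ as large as we wish. But $(A+FM)/M\to F$ as $M\to\infty$, and $F$ does not depend on $n$ or $T$. So the printed 2(b) fails for large $K$.

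\end{document}
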